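# MDL Denoising in Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Rissanen's *normalized maximum likelihood* (*NML*) criterion for denoising is applied to blocks of $d$ coefficients of an orthonormal expansion, each block being kept or dropped as a whole. We study it for sparse signals in white normal noise of unknown variance, when the signal-to-noise ratio tends to a finite limit $s>0$. With single coefficients, which is the original method, the denoiser is inconsistent for every $s$. With pairs, or complex coefficients, it is consistent above a critical ratio, numerically $1.105$, and inconsistent below it. Above this ratio its false discovery rate is asymptotically at most $1/s$, although the criterion contains no test level and no code length for the index set. Its worst case risk over signals of a given sparsity is then asymptotically $\max\{1,1/(s-1)\}$ times the minimax risk. The corresponding factor for the revised criterion of Roos, Myllymäki and Rissanen, which encodes the index set, is $3/2$. Hence for $s\ge2$ any fixed pairing of the basis vectors makes the original criterion asymptotically minimax, with the exact constant.

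**keywords:** normalized maximum likelihood, threshold, complex coefficients, false discovery rate, minimax risk

## 1 Introduction

A thresholding denoiser expands an observed sequence

$$x_i=\bar x_i+\xi_i,\qquad i=1,\dots,N, \tag{1}$$

in an orthonormal basis, keeps the large coefficients, and discards the rest. For independent normal noise $\xi_i$ of variance $\tau$, Donoho and Johnstone [4] put the threshold for the squared coefficients at $2\tau\ln N$. In [10] Rissanen obtained a threshold from the *Minimum Description Length* (*MDL*) principle, by minimizing an *NML* code length that needs neither the variance nor a tuning constant. Assuming that only $o(N)$ coefficients are retained, and that the powers of the signal and the noise remain comparable, he arrived at one half of the threshold in [4].

Roos, Myllymäki and Tirri [12] found that the method overfits when the noise is strong, and they interpreted it as fitting two normal distributions to the coefficients. Roos, Myllymäki and Rissanen [11] then added the code length $\ln\binom Nk$ for the set of the $k$ retained indices, and showed by experiments that this improves the results. We know of no determination of the asymptotic risk of either criterion.

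We ask where the factor one half comes from, and whether it belongs to the principle or to the kind of coefficient being encoded. The derivation in [10] permits any family of index sets. In particular, it permits the coefficients to be kept or dropped in blocks of $d$, such as the sine and the cosine of one frequency, or the three colors of one wavelet. The factor turns out to be $d/2$, and the case $d=2$ is exceptional.

For sparse signals with a limiting signal-to-noise ratio $0<s<\infty$ we prove the following. With $d=1$ the criterion retains a positive fraction of all the coefficients, however large $s$ may be, so that the assumption behind the asymptotic threshold in [10] fails. With $d=2$ this stops at a critical ratio between 1 and 2. Above that ratio the false discovery rate is asymptotically at most $1/s$. Under a slightly stronger sparsity condition the criterion is in fact a form of the Benjamini–Hochberg procedure [2], with the noise-to-signal ratio as its level. We also find the worst case risk, to first order, for every $d$ and every multiple of the index code length, whenever $s$ exceeds the corresponding critical ratio. For pairs it is the minimax risk exactly when $s\ge2$.

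The closest work outside the *MDL* literature is that of Abramovich, Benjamini, Donoho and Johnstone [1]. For a known variance and a chosen level $q$, they showed that false discovery rate thresholding has $\max\{1,q/(1-q)\}$ times the minimax risk over signals with few nonzero coefficients. Our factor for pairs is theirs with $q=1/s$. It needs a separate proof, because here both the variance and the level arise from the selection itself, which is what produces the critical ratio.

Penalties near $2k\ln(N/k)$ were obtained by coding and empirical Bayes arguments in [6] and [8], and penalties of this form were proved sharply minimax in [15]. The resemblance of such penalties to the procedure of [2] is discussed in [1], [7] and [14], and false discovery control for blocks, at a chosen level, in [3]. A factor $3/2$ already occurs in the penalty of Saito's two-part code [13]. In [1] and [3] the level is supplied by the user, and the penalties just mentioned come from a code or a prior for the indices. The criterion for pairs has neither.

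All our results on performance are asymptotic, with $d$ and $s$ fixed. We do not treat the subband and soft thresholding refinements that are also proposed in [11].

## 2 The *NML* Criterion for Blocks

Let $N=dn$, and let the columns of an orthonormal $N\times N$ matrix $W$ be divided, independently of the data, into $n$ blocks of $d$. Write $W'\mathbf x=c=(c_1,\dots,c_n)$ with $c_i\in\mathbb R^d$. Put $h=d/2$ and $u_i=|c_i|^2$, order these numbers as $u_{(1)}\ge\dots\ge u_{(n)}$, and let

$$S_k=\sum_{i\le k}u_{(i)},\qquad T_k=\sum_{i>k}u_{(i)} .$$

### 2.1 Code Length

Apply the second level code length of [10] to the $dk$ basis vectors in the $k$ largest blocks, and add $a\ge0$ times the index code length of [11]. Up to a constant the result is

$$L_k=h(n-k)\ln T_k+hk\ln S_k+B_k, \tag{2}$$

$$B_k=-\ln\Gamma(h(n-k))-\ln\Gamma(hk+1)+a\ln\binom nk . \tag{3}$$

Fix $\kappa_0\in[1/2,1)$, and let $\hat k$ be the smallest minimizer of $L_k$ over $1\le k\le\kappa_0n$. The value $\kappa_0=1/2$ is suggested by [10], and $0.95$ is used in [11]. Let $\hat\gamma$ be the index set of the $\hat k$ largest blocks. The recovered signal is $W\hat\theta$, where $\hat\theta_i=c_i$ for $i\in\hat\gamma$ and $\hat\theta_i=0$ otherwise.

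Put $\rho=h+a$. Stirling's formula gives, for $2\le k\le\kappa_0n$,

$$B_k-B_{k-1}=\rho\ln\frac{n-k}{k}+\epsilon_k,\qquad \epsilon_k=O(1/k). \tag{4}$$

By summation,

$$B_k=B_1+\rho\,nH(k/n)+O(\ln n), \tag{5}$$

where $H$ is the binary entropy in nats. Thus the two $\Gamma$-functions by themselves supply $d/2$ times the index code length.

Theorems 1 and 3 use no property of $B_k$ other than (4). They therefore also cover the versions of the criterion in [10] and [11] that differ from (3) by Stirling's approximation or by terms of order $\ln k$.

We shall often use the identity

$$L_k-L_{k-1}=-h(n-k)\ln\Big(1+\frac{u_{(k)}}{T_k}\Big)+h(k-1)\ln\Big(1+\frac{u_{(k)}}{S_{k-1}}\Big)+h\ln\frac{S_k}{T_{k-1}}+B_k-B_{k-1}. \tag{6}$$

### 2.2 Pairs

By the *pair criterion* we mean the case $d=2$, $a=0$. With (3) we then have $\epsilon_k=0$, and (6) shows that the $k$'th pair shortens the code if and only if

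$$\Big(1+\frac{u_{(k)}}{T_k}\Big)^{-(n-k)}<\frac{k}{n-k}\,q_k,\qquad q_k=\frac{T_{k-1}}{S_k}\Big(\frac{S_{k-1}}{S_k}\Big)^{k-1}. \tag{7}$$

The left side is exactly the nominal $p$-value of the $F$-test of that pair against the residual. The right side has the form of a Benjamini–Hochberg critical value, and its level $q_k$ is roughly the discarded energy divided by the retained energy. This is only a local statement. To use it we must first locate the global minimum of $L_k$.

### 2.3 Sparse Signals

Under (1) we have $c_i=\theta_i+z_i$, where $\theta=W'\bar{\mathbf x}$ and the $z_i$ are independent $N(0,\tau I_d)$. The set $\hat\gamma$ does not depend on the scale of the data, so we choose the unit in which $\tau=1/2$. Then $|z_i|^2$ has the gamma distribution with shape $h$ and scale 1.

We call a sequence of signals *sparse with ratio $s$*, where $0<s<\infty$, if there are index sets $A_n$ such that

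$$\frac{\|\theta\|^2}{hn}\to s,\qquad 1\le|A_n|=o(n),\qquad \sum_{i\notin A_n}|\theta_i|^2=o(n). \tag{8}$$

No lower bound on the nonzero coefficients is assumed. The restriction of a vector $v$ to a set $A$ of blocks is written $v_A$.

Let $Q(t)=P(|z_i|^2>t)$, define $t(\kappa)$ by $Q(t(\kappa))=\kappa$, and put

$$m(\kappa)=\frac1h\int_0^\kappa t(v)\,dv.$$

This is the share of the noise energy carried by the largest fraction $\kappa$ of the blocks. As $t\to\infty$ and $\kappa\to0$, respectively,

$$Q(t)\sim\frac{t^{h-1}e^{-t}}{\Gamma(h)},\qquad h\,m(\kappa)=\kappa\,(t(\kappa)+1+o(1)). \tag{9}$$

Let $T_k(z)$ be $T_k$ computed from the noise alone. Notice that $\sqrt{T_k(\cdot)}$ is the distance to the set of vectors with at most $k$ nonzero blocks.

**Lemma 1** *For a sparse signal with ratio $s$ there are events $G_n$, with $P(G_n^c)=O(n^{-4})$, on which $\max_i|z_i|\le\frac12\ln n$ and, uniformly in $k$,*

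$$\|c\|^2=(1+s)hn+o(n),\qquad T_k(z)=hn(1-m(k/n))+o(n), \tag{10}$$

$$T_k\ge hn-Cn^{2/3}-Ck\ln(en/k). \tag{11}$$

Here $C$ is a constant. In statements that hold on $G_n$, the symbols $o(\cdot)$ and $O(\cdot)$ always stand for deterministic bounds.

**Proof:** By the law of large numbers (10) holds in probability for $k=\lfloor\kappa n\rfloor$ and each fixed $\kappa$. Both $\|c\|$ and $\sqrt{T_k(z)}$ are 1-Lipschitz functions of $z$. By Gaussian concentration, an error exceeding $\eta n$ therefore has exponentially small probability for each fixed $\eta>0$. Monotonicity in $k$ and continuity of $m$ reduce uniformity to a finite grid of values $\kappa$. Letting $\eta$ tend to zero slowly gives (10).

The event (11) is increasing in each $u_i$, and the $u_i$ are independent and stochastically at least as large as $|z_i|^2$. Hence we may take $\theta=0$. Then $\|z\|^2\ge hn-n^{2/3}$ with the required probability. Moreover,

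$$P(S_k>y)\le\binom nk2^{hk}e^{-y/2},$$

which is at most $n^{-5}$ for $y=Ck\ln(en/k)+10\ln n$. This gives (11). The bound on $\max_i|z_i|$ follows from (9). ∎

## 3 Consistency

On the scale $k=\kappa n$ the criterion will be seen to behave like $n$ times the continuous function

$$F_s(\kappa)=h(1-\kappa)\ln(1-m(\kappa))+h\kappa\ln(s+m(\kappa))+\rho H(\kappa),\qquad 0\le\kappa\le\kappa_0 .$$

We have $F_s(0)=0$. For $\kappa>0$ the value $F_s(\kappa)$ has the sign of $s-\psi(\kappa)$, where

$$\psi(\kappa)=(1-m(\kappa))^{-(1-\kappa)/\kappa}\,e^{-\rho H(\kappa)/(h\kappa)}-m(\kappa). \tag{12}$$

Define the *critical ratio*

$$s_c=\sup_{0<\kappa\le\kappa_0}\psi(\kappa).$$

**Theorem 1** *Let the signal be sparse with ratio $s$. On $G_n$ the distance from $\hat k/n$ to the set of minimizers of $F_s$ is $o(1)$, and*

$$\frac{\|\hat\theta-\theta\|^2}{hn}=m(\hat k/n)+o(1). \tag{13}$$

*Hence the loss per sample tends to zero in probability if $s>s_c$. If $s<s_c$, it stays above a positive constant with probability tending to one. Moreover:*

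*(i) $s_c=\infty$ if and only if $\rho<1$. For $d=1$, $a=0$ the minimizers $\kappa$ of $F_s$ satisfy $m(\kappa)\sim2/(\pi s)$ as $s\to\infty$.*

*(ii) For the pair criterion $1<s_c<2$.*

*(iii) If $a\ge1$, then $s_c=0$.*

**Proof:** We work on $G_n$. Write $A=A_n$ and $j=|A|$. The description of $\sqrt{T_k}$ as a distance and (8) give, for $j\le k\le n-j$,

$$\sqrt{T_{k+j}(z)}-o(\sqrt n)\le\sqrt{T_k}\le\sqrt{T_{k-j}(z)}+o(\sqrt n).$$

For these $k$ it follows from (10) that

$$T_k=hn(1-m(k/n))+o(n),\qquad S_k=hn(s+m(k/n))+o(n). \tag{14}$$

Put $\bar L_k=(L_k-B_1)/n-h\ln(hn)$. By (5) and (14), $\bar L_k=F_s(k/n)+o(1)$ for $j\le k\le\kappa_0n$. For $k<j$ we use $S_k/k\ge T_k/(n-k)$ and $T_k\ge T_j$ to get

$$\bar L_k\ge h\ln\frac{T_k}{hn}-o(1)\ge-o(1)=F_s(k/n)-o(1).$$

The claim about $\hat k/n$ now follows from the continuity of $F_s$. If $\hat k<j$, then $\bar L_{\hat k}\le\bar L_j=o(1)$, and the last display forces $T_{\hat k}\sim hn$. Thus (14) always holds at $k=\hat k$.

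The loss is

$$\|\hat\theta-\theta\|^2=\|z_{\hat\gamma}\|^2+\|\theta_{\hat\gamma^c}\|^2. \tag{15}$$

We have $\|c_{A\setminus\hat\gamma}\|^2\le T_{\hat k}-T_{\hat k+j}=o(n)$, and $\|z_A\|^2=o(n)$ by (10). Together with (8) this gives $\|\theta_{\hat\gamma^c}\|^2=o(n)$. Consequently $\|z_{\hat\gamma^c}\|^2=T_{\hat k}+o(n)$, and (13) follows.

(i) As $\kappa\to0$, Equations (9) and (12) give

$$h\ln(\psi+m)=t+1-\rho\Big(1+\ln\frac1\kappa\Big)+o(1)=(1-\rho)\ln\frac1\kappa+(h-1)\ln\ln\frac1\kappa+O(1).$$

This tends to infinity if $\rho<1$. If $\rho\ge1$ it is bounded above, because then either $\rho>1$ or $h\le1$. Since $\psi$ is continuous on $(0,\kappa_0]$, the first claim follows.

Let $h=\rho=1/2$. A minimizer $\kappa$ satisfies $\psi(\kappa)>s$. Hence it tends to zero as $s\to\infty$ and is eventually an interior point. With $v=(s+m)/\kappa$ and $w=(1-m)/(1-\kappa)$ the equation $F_s'(\kappa)=0$ reads

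$$\tfrac12\ln(v/w)=t\,(1/w-1/v). \tag{16}$$

Since $w=1+O(\kappa t)$ and $t/v\to0$, we get $e^{-t}\sim\sqrt{\kappa/s}$. By (9) we also have $\kappa\sim e^{-t}/\sqrt{\pi t}$. Therefore $\kappa t\sim1/(\pi s)$ and $m\sim2\kappa t\sim2/(\pi s)$.

(ii) Now $\kappa=e^{-t}$ and $m=(1+t)e^{-t}$. With $b=t/(e^t-1)$ we have $1-m=(1-\kappa)(1-b)$, and (12) becomes

$$\psi=e^{D}-(1+t)e^{-t},\qquad D=-\frac tb\ln(1-b)-t. \tag{17}$$

Since $D\ge tb/2\ge t^2e^{-t}/2$, we have $\psi\ge1+(t^2/2-t-1)e^{-t}$, which exceeds 1 at $t=3$. In the other direction, the inequalities $-\ln(1-b)\le b/\sqrt{1-b}$ and $e^t-1-t\ge t^2/2+t^3/6$ give

$$D\le\sqrt{t^2+\frac{t^3}{e^t-1-t}}-t\le\sqrt{t^2+\frac{6t}{3+t}}-t<\frac35 .$$

The last step is equivalent to $10t^2-17t+9>0$, which holds for all $t$. Hence $s_c\le e^{3/5}<2$.

(iii) Let $\phi_v$ be the normal density on $\mathbb R^d$ with mean zero and $v$ times the noise variance. Let $g$ equal $\kappa\phi_{m/\kappa}$ where $|z|^2>t(\kappa)$, and $(1-\kappa)\phi_{(1-m)/(1-\kappa)}$ elsewhere. For $a=1$ a direct calculation gives $F_0(\kappa)=\int\phi_1\ln(\phi_1/g)$, which is nonnegative since $\int g\le1$. Thus $\psi\le0$ for $a\ge1$. As $\psi\ge-m$ and $m(0)=0$, we have $s_c=0$. ∎

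For the original criterion, part (i) says that at large $s$ the limiting signal-to-noise ratio of the recovered signal is about $\pi s^2/2$. The method doubles the ratio in decibels and adds about 2 dB, but it does not remove the remaining noise however many samples are taken.

For pairs, numerical maximization of (17) gives $s_c\approx1.105$, attained at $\kappa\approx0.066$. These decimal values are not used in any proof.

## 4 Threshold and False Discovery Rate

Suppose now that $s>s_c$, which implies $\rho\ge1$. By Theorem 1 there is a sequence $\delta_n\to0$ such that $\hat k\le\delta_nn$ on $G_n$, and any larger sequence tending to zero will do as well. The threshold is described by

$$\lambda_k=\rho\ln\frac nk+h\ln s .$$

In arbitrary units the first term is $\rho\cdot2\tau\ln(n/k)$, which exhibits the factor one half of [10] as the value of $\rho$ for $d=1$, $a=0$. We put $\epsilon_1=0$.

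**Lemma 2** *Let the signal be sparse with ratio $s>s_c$. On $G_n$, uniformly for $1\le j\le2\delta_nn$,*

$$u_{(\hat k)}\ge\lambda_{\hat k}+\epsilon_{\hat k}-o(1), \tag{18}$$

$$\sum_{k=\hat k+1}^{\hat k+j}u_{(k)}\le(1+o(1))\sum_{k=\hat k+1}^{\hat k+j}\lambda_k, \tag{19}$$

$$u_{(\hat k+1)}\le\frac{T_{\hat k}}{hn}\,\lambda_{\hat k+1}+\epsilon_{\hat k+1}+o(1). \tag{20}$$

**Proof:** By (14), $T_{\hat k}\sim hn$ and $S_{\hat k}\sim shn$. Also $\lambda_k\to\infty$ and $k\lambda_k^2/n\to0$, uniformly for $k\le3\delta_nn$.

Inequality (18) is trivial if $u_{(\hat k)}>\ln^2n$, which includes the case $\hat k=1$. Otherwise, with $k=\hat k$, we have $S_k/T_{k-1}=s+o(1)$ and $L_k\le L_{k-1}$. Drop the second term in (6), which is nonnegative, and use $\ln(1+y)\le y$. This gives

$$u_{(k)}\ge\frac{T_k}{hn}\,(\lambda_k+\epsilon_k-o(1)).$$

By (11), $(1-T_k/(hn))\lambda_k\le o(1)$, and (18) follows.

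For $\hat k<k\le3\delta_nn$, both $T_{k-1}$ and $T_k$ lie between the bound (11) and $T_{\hat k}$. Hence they are asymptotic to $hn$, while $S_{k-1}$ and $S_k$ are asymptotic to $shn$, and $u_{(k)}=o(n)$. Equation (6) becomes

$$L_k-L_{k-1}=(1+o(1))\lambda_k-(1+o(1))u_{(k)} .$$

Summing and using $L_{\hat k+j}\ge L_{\hat k}$, we get (19).

Finally let $k=\hat k+1$. By (19), $u_{(k)}\le2\lambda_k$, so that $u_{(k)}^2/n$ and $ku_{(k)}/n$ are $o(1)$. Then (6) gives

$$0\le L_k-L_{k-1}=-\frac{hn}{T_k}\,u_{(k)}+\lambda_k+\epsilon_k+o(1).$$

Since $T_k\le T_{\hat k}$, this implies (20). ∎

For pairs, $p_i=e^{-u_i}$ is the $p$-value of the hypothesis $\theta_i=0$ that could be computed if the variance were known. Write $p_{(k)}=e^{-u_{(k)}}$. The Benjamini–Hochberg procedure at level $q$ retains the $k^+(q)$ largest pairs, and its step-down version retains the $k^-(q)$ largest, where

$$k^+(q)=\max\{k:p_{(k)}\le qk/n\},\qquad k^-(q)=\max\{k:p_{(j)}\le qj/n\text{ for all }j\le k\}.$$

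The maximum of an empty set is taken as zero. Let $\pi_0$, which may depend on $n$, be the fraction of the pairs with $\theta_i=0$, and let $V$ be the number of such pairs in $\hat\gamma$.

**Theorem 2** *Consider the pair criterion (2), (3), and let the signal be sparse with ratio $s>s_c$. Then*

$$E\frac{V}{\hat k}\le\frac{\pi_0}{s}+o(1). \tag{21}$$

*Suppose in addition that*

$$\sum_i\min\{|\theta_i|^2,\ln n\}=o(n/\ln n). \tag{22}$$

*Then for every $\eta>0$, with probability tending to one,*

$$k^-(1/s-\eta)\le\hat k\le k^+(1/s+\eta). \tag{23}$$

*If (22) holds and $\hat k\to\infty$ in probability, then $V/\hat k-\pi_0/s\to0$ in probability.*

**Proof:** We have $e^{-\lambda_k}=k/(sn)$ and $\epsilon_k=0$. Hence (18) says that on $G_n$

$$p_{(\hat k)}\le(1+o(1))\frac{\hat k}{sn}. \tag{24}$$

Similarly, whenever

$$(T_{\hat k}/n-1)_+\,\lambda_{\hat k+1}\to0\quad\text{in probability}, \tag{25}$$

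inequality (20) gives

$$p_{(\hat k+1)}\ge(1-o_P(1))\frac{\hat k+1}{sn}. \tag{26}$$

Condition (22) implies (25). Indeed, let $A=\{i:|\theta_i|^2>\ln n\}$. On $G_n$ every discarded $u_i$ is at most $2\ln n$ by (19), so that

$$T_{\hat k}\le2|A|\ln n+\sum_{i\notin A}u_i.$$

The right side has mean at most $n+o(n/\ln n)$ and variance $O(n)$, which gives (25). Now (23) follows from (24) and (26).

Let $\nu(y)$ be the number of indices with $\theta_i=0$ and $np_i\le y$. For $y\le n$ it is binomial with mean $\pi_0y$. For fixed $0<\beta<1$ and $\eta>0$, the probability that $|\nu(\beta k)-\pi_0\beta k|>\eta k$ decreases exponentially in $k$, uniformly in $n$. If $\hat k\to\infty$ in probability, a union bound therefore gives $\nu(\beta\hat k)/\hat k-\pi_0\beta\to0$ in probability. Taking $\beta$ just above $1/s$, we obtain from (24)

$$V/\hat k\le\pi_0/s+o_P(1). \tag{27}$$

Under (25), taking $\beta$ just below $1/s$ and using (26) gives the reverse inequality. This proves the last claim of the theorem. Since $\hat k\to\infty$ here, the argument also applies when $\epsilon_k$ is merely $O(1/k)$.

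It remains to prove (21), where (22) is not assumed and $\hat k$ may stay bounded. By passing to subsequences we need consider only two cases. If $\max_i|\theta_i|^2=o(n)$, then on $G_n$ we have $\hat k\ge S_{\hat k}/u_{(1)}\to\infty$, and (21) follows from (27).

Otherwise, after renumbering, $\mu=|\theta_1|$ is of the order $\sqrt n$. We adapt the usual leave-one-out proof for the procedure of [2], letting the first pair absorb the changes in a null pair so that the total energy stays fixed. Take $i$ with $\theta_i=0$. Condition on $U=u_1+u_i$ and on all $u_j$ with $j\ne1,i$, and regard the criterion as a function of $u=u_i\in[0,U/2)$.

We claim that $\hat k$ takes a single value $k^*$ on the set of those $u$ for which $i\in\hat\gamma$. Increasing $u$ brings $u_i$ and $u_1$ closer together. Since $S_k$ is a symmetric convex function of $(u_1,\dots,u_n)$, no $T_k$ decreases. For a fixed total $Z=S_k+T_k$, the function

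$$(n-k)\ln T+k\ln(Z-T)$$

increases on $T\le(n-k)Z/n$, a range that always contains $T_k$. Hence no $L_k$ decreases.

If $i\in\hat\gamma$ at some $u$, then also $1\in\hat\gamma$, and the energy outside this set is unchanged when $u$ increases. For the corresponding $k$, therefore, $T_k$ cannot increase, and $L_k$ stays constant. This $k$ remains the smallest minimizer, which proves the claim.

The density of $u_1$ is $e^{-y-\mu^2}I_0(2\mu\sqrt y)$, where $I_0$ and $I_1$ denote the modified Bessel functions. Consequently

$$P(u_i\ge t\mid U)=\frac{\sqrt{U-t}\;I_1(2\mu\sqrt{U-t})}{\sqrt U\;I_1(2\mu\sqrt U)}=(1+o(1))e^{-t},$$

uniformly for $0\le t\le2\ln n$ and $|\sqrt U-\mu|\le\ln n$. The last step uses $I_1(y)\sim e^y/\sqrt{2\pi y}$.

The condition on $U$ holds on $G_n$, and there $i\in\hat\gamma$ implies $u_i\ge\lambda_{k^*}-o(1)$ by (18). The conditional mean of $1_{G_n}1\{i\in\hat\gamma\}/\hat k$ is thus at most

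$$(1+o(1))\frac{e^{-\lambda_{k^*}}}{k^*}=\frac{1+o(1)}{sn},$$

uniformly in $i$. Summation over the $\pi_0n$ null pairs gives (21). ∎

## 5 Risk

We return to general $d$ and $a$. Let $K=K_n$ be integers with $K\to\infty$ and $K/n\to0$, and put $\ell=\ln(n/K)$. Define

$$\Theta=\Big\{\theta:\ \|\theta\|^2=shn,\ \ \sum_i\min\{|\theta_i|^2,\ell\}\le K\ell\Big\},$$

and let $\Theta_0\subset\Theta$ consist of the signals of energy $shn$ with at most $K$ nonzero blocks. The larger class also admits any number of small blocks. The denoiser is not told $K$, $s$ or $\tau$, whereas the competitors in the minimax risk may know all three. In arbitrary units the quantity $K\ell$ below is $2\tau K\ln(n/K)$.

**Theorem 3** *For every $s>0$ the minimax value of $E\|\tilde\theta-\theta\|^2$ over all estimators $\tilde\theta$, on either $\Theta$ or $\Theta_0$, is asymptotic to $K\ell$. If $s>s_c$, then on either class*

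$$\sup_\theta E\|\hat\theta-\theta\|^2\sim rK\ell,\qquad r=\begin{cases}\max\{1,\ 1/(s-1)\}&\text{for }d=2,\ a=0,\\ d/2+a&\text{otherwise.}\end{cases} \tag{28}$$

The minimax value is classical in the absence of the energy constraint [5]. We verify at the end of the proof that the constraint does not change it.

**Proof:** Let $q=1/s$ for the pair criterion and $q=0$ otherwise. Then $q<1$ and $r=\max\{\rho,q/(1-q)\}\ge1$. By (9), uniformly for $k\le\delta_nn$,

$$nQ(\lambda_k-o(1))=(q+o(1))k. \tag{29}$$

Indeed, outside the case of pairs we have either $\rho>1$, or $\rho=1$ and $h=1/2$.

Fix a small $\eta>0$. As $\lambda\to\infty$, uniformly for $|\theta_i|^2\le(1-\eta/2)\lambda$,

$$P(u_i\ge\lambda)\le Q\big((\sqrt\lambda-|\theta_i|)^2\big)\le(1+o(1))Q(\lambda)+o(|\theta_i|^2/\lambda). \tag{30}$$

For $|\theta_i|\le1/\lambda$ the middle term is asymptotic to $Q(\lambda)$. For the other values it is exponentially small in $\lambda$, while $|\theta_i|^2/\lambda\ge\lambda^{-3}$.

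*Upper bound.* It suffices to consider an arbitrary sequence of signals in $\Theta$. Such a sequence is sparse with ratio $s$, since $K\ell=o(n)$. Take $\delta_n\ge K/n$. Put

$$A=\{i:|\theta_i|^2>(1-\eta)\ell\},\qquad K'=|A|,\qquad R=\|\theta_{A^c}\|^2,$$

so that

$$R+(1-\eta)\ell K'\le K\ell. \tag{31}$$

Let $J=|\hat\gamma\cap A|$ and $V=\hat k-J$. The event $G_n^c$ contributes $o(1)$ to the risk, by the Cauchy–Schwarz inequality and the bound $\|z\|^2+\|\theta\|^2$ on the loss.

We first bound the large blocks that are lost. On $G_n$, inequality (19), together with $\hat k\ge J$ and $\sum_{k\le K}\ln(K/k)\le K$, gives

$$\|c_{A\setminus\hat\gamma}\|^2\le(1+o(1))\sum_{k=J+1}^{K'}\lambda_k\le\rho\ell(K'-J)+o(K\ell). \tag{32}$$

Since $E\|z_A\|^2=O(K)=o(K\ell)$, it follows that

$$E\,1_{G_n}\|\theta_{\hat\gamma^c}\|^2\le R+\rho\ell\,E(K'-J)+o(K\ell). \tag{33}$$

Next we bound $V$. By (18) there is a sequence $\omega_n\to0$ such that on $G_n$, if $\hat k\ge\eta K$, then $V\le\nu_{\hat k}$, where

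$$\nu_k=\#\{i\notin A:\ u_i\ge\lambda_k-\omega_n\}.$$

We claim that $E\nu_k\le(q+o(1))k$, uniformly for $\eta K\le k\le\delta_nn$. Write $\lambda=\lambda_k-\omega_n$.

If $\lambda\ge(1-\eta/2)\ell$, then (30) applies to every $i\notin A$. The claim follows from (29) and $R/\lambda\le2K\le2k/\eta$.

If $\lambda<(1-\eta/2)\ell$, then $\rho\ge1$ implies $k\ge Ke^{\eta\ell/2-O(1)}$, so that $R=o(k)$. At most $R$ indices outside $A$ violate the condition of (30), and the claim follows again.

By Chernoff's bound, $P(\nu_k>(q+\eta)k)$ decreases exponentially in $k$ over this range. Hence the variable

$$Y=\sum_{\eta K\le k\le\delta_nn}k\,1\{\nu_k>(q+\eta)k\}$$

has mean $o(1)$. On $G_n$ we have $\hat k<\eta K$, or $V\le(q+\eta)(J+V)$, or $\hat k\le Y$. In all three cases

$$V\le\eta K+\frac{q+\eta}{1-q-\eta}\,J+Y. \tag{34}$$

The retained noise satisfies

$$\|z_{\hat\gamma}\|^2\le\|z_A\|^2+(1+\eta)\ell V+\sum_i\big(|z_i|^2-(1+\eta)\ell\big)_+ , \tag{35}$$

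and by (9) the last sum has mean $o(ne^{-\ell})=o(K)$. Combining (15) and (33)–(35), we find that the risk is at most

$$R+\ell\,E\Big[\rho(K'-J)+\frac q{1-q}J\Big]+(O(\eta)+o(1))K\ell.$$

The bracket is at most $rK'$. By (31) the whole expression is therefore at most $(r+O(\eta)+o(1))K\ell$.

*Lower bounds.* We use two signals in $\Theta_0$. In the first, $K-1$ blocks have $|\theta_i|^2=(1-\eta)\rho\ell$, and one block carries the remaining energy. By (34), $\hat k=O(K)$ with probability tending to one, and then $u_{(\hat k)}\ge\rho\ell-O(1)$ by (18). Each of the $K-1$ blocks reaches this level with probability $o(1)$. All but $o_P(K)$ of them are therefore lost, and the risk is at least $(1-\eta-o(1))\rho K\ell$.

The second signal is needed only for pairs. It has $K$ blocks with $|\theta_i|^2=sn/K$, so that $A$ is its support and $V$ has the same meaning as in Theorem 2. By (33), $(K-J)sn/K=O_P(K\ell)$, whence $J=K-o_P(K)$. Thus $\hat k\to\infty$ in probability and $\lambda_{\hat k+1}\le\ell+O_P(1)$. By (32),

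$$T_{\hat k}\le\|z\|^2+\|c_{A\setminus\hat\gamma}\|^2\le n+O_P(\sqrt n+K\ell).$$

Since $K\ell^2/n\to0$, condition (25) holds. As shown in the proof of Theorem 2, $V/\hat k\to1/s$ in probability, so that $V=(1+o_P(1))K/(s-1)$. By (18) each of these $V$ pairs adds at least $\ell-O_P(1)$ to the loss. The risk is therefore at least $(1-o(1))K\ell/(s-1)$. As $\eta$ is arbitrary, (28) is proved.

*The minimax value.* Consider the fixed threshold $(1+\eta)\ell$ on $\Theta$. Each block in $A$ has loss at most $(\sqrt{(1+\eta)\ell}+|z_i|)^2$. By (30) the expected number of retained blocks outside $A$ is $o(K)$. As in (35), the blocks outside $A$ then contribute at most $R+o(K\ell)$ to the risk. By (31) the total is at most $(1+O(\eta)+o(1))K\ell$.

For the converse we use the independent blocks prior described in [9]. Reserve one block to make up the energy $shn$. From the others form $K-1$ groups of $b=\lfloor(n-1)/(K-1)\rfloor$ blocks. In each group, independently, give one uniformly chosen block the value $(\mu,0,\dots,0)$, where $\mu^2=(1-\eta)\ln b$.

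The posterior probability of a position is proportional to $e^{2\mu y}$, where $y$ is its first observed coordinate. At the true position $y=\mu+O_P(1)$, while the largest of the other values is $(1+o_P(1))\sqrt{\ln b}$. The posterior probability of the true position thus tends to zero in probability, and the Bayes risk is at least $(1-o(1))(K-1)\mu^2$. Since $\ln b\sim\ell$, the proof is complete. ∎

For $s>s_c$ the factor $r$ equals one in just two cases: pairs without an index code when $s\ge2$, and single coefficients with *half* of the index code length. The first has a consequence for the original problem, in which no blocks are given.

**Corollary** *Let $N$ be even, $K\to\infty$ and $K=o(N)$. Consider the signals with ratio $s\ge2$ that have at most $K$ nonzero coefficients in an orthonormal basis of $\mathbb R^N$. For any fixed pairing of the basis vectors, the pair criterion has worst case risk asymptotic to the minimax risk $2\tau K\ln(N/K)$ of this class.*

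**Proof:** Such a signal has at most $K$ nonzero pairs, and $s>s_c$ by Theorem 1. Use (28) with $d=2$ for the upper bound and the minimax value with $d=1$ for the lower bound, noting that $\ln(N/(2K))\sim\ln(N/K)$. ∎

## 6 Examples

The table collects the conclusions of Theorems 1 and 3 for several criteria.

| criterion | $d$ | $a$ | $s_c$ | risk factor $r$ for $s>s_c$ |
|---|---|---|---|---|
| original, [10] | 1 | 0 | $\infty$ | never consistent |
| with index code, [11] | 1 | 1 | 0 | $3/2$ |
| with half of the index code | 1 | 1/2 | finite | 1 |
| pairs | 2 | 0 | $\approx1.105$ | $\max\{1,1/(s-1)\}$ |
| pairs with index code | 2 | 1 | 0 | 2 |
| triples | 3 | 0 | finite | $3/2$ |

We evaluate the limit formulas for two signals patterned on those in [10]. No simulation is involved.

The first is the piecewise polynomial of [10] with noise of standard deviation $0.1$, for which $s\approx23$. Let it be sampled more and more finely, in a basis in which (8) holds. A numerical solution of (16) shows that in the limit the original criterion thresholds the absolute values at about $2.93$ standard deviations. It retains about 0.34 per cent of all the coefficients, and with them 3.5 per cent of the noise energy. These figures depend on the signal only through its power. If the same basis vectors are paired, both percentages tend to zero.

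The second signal is a caricature of voiced speech. Take a sawtooth wave with $M\ge2$ full periods in the record, $M$ being fixed and dividing $N=2n$, and let its ratio be $s>s_c$. Use the real Fourier basis, pairing the sine and the cosine of each frequency, and the constant vector with the alternating one. Only the harmonics have $\theta_i\ne0$, so that $\pi_0\to1-1/M$. The energy of the $j$'th harmonic is of the order $n/j^2$. Hence the sum in (22) is $O(\sqrt{n\ln n})$, and $\hat k\to\infty$ by (19).

By Theorem 2 the fraction of the retained frequencies that are not harmonics tends to $(1-1/M)/s$. It is below ten per cent at a signal-to-noise ratio of 10 dB, and below one per cent at 20 dB. The level is set by the total power of the signal, so that adding one strong tone, or merely a constant, makes the criterion stricter at all the other frequencies.
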